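# Disentangling Mixtures of Interventions with Hidden Confounders and Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Sinha proved that a mixture of unknown perfect interventions on a causal Bayesian network is identifiable under positivity and exclusion. Their theorem needs exact probabilities and a network without hidden confounders. We remove both requirements. First, we show that with hidden confounders the mixture is identifiable if and only if no directed edge joins two nodes of the same district. Second, we recover every target from finitely many samples whenever the districts are bounded and can be ordered acyclically, which covers all unconfounded networks. For $n$ nodes, $m$ components and conditional probabilities at least a constant $\gamma$, the algorithm runs in polynomial time and its sample size grows only as $\log n$. The sample size depends on $1/\gamma$ with exponent $\lfloor\log_2m\rfloor+1$, which is optimal. Finally, we construct confounded models that are identifiable but need $\exp(\Omega(\sqrt m))$ samples.

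## 1 Introduction

**Motivation:** An experiment with off-target effects may apply a different, unrecorded intervention to each unit. Its data then come from a mixture of interventional distributions. Kumar and Sinha [KS21] showed that the components can be computed from exact marginals, provided that the network is positive and each variable has a value that no component assigns to it.

Their finite-sample procedure has no guarantee, and in their simulations its accuracy falls quickly as the network grows. They name sample complexity and hidden confounders as open directions. We study both.

**Question 1.1.** For which causal diagrams is a mixture of interventions identifiable, and how many samples does it take to find its components?

**Our Contributions:** We give a necessary and sufficient graphical condition for identifiability (Theorem 1, Part 1). We then give an algorithm that finds all targets from samples, without being told the excluded values (Theorem 1, Part 2). Its guarantee depends neither on the in-degree of the network nor on how many nodes a target fixes. Lastly, we show that its exponent is optimal and that no polynomial guarantee holds for all identifiable diagrams (Theorem 2).

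**Related Prior Work:** The closest result is Theorem 1 of [KS21]. Kumar, Shiragur and Uhler [KSU24] later obtained finite-sample guarantees in a different setting: a fixed number of single-node interventions on an unknown, unconfounded linear Gaussian model. Gordon et al. [GMRS23] identify more general mixtures of Bayesian networks under assumptions on the graph. On independent fair bits, and without exclusion, our model is a mixture of subcubes. Chen and Moitra [CM19] learn the density of such a mixture in time that grows as $n^{O(\log m)}$.

Our criterion builds on Tian and Pearl [TP02], who characterized when the effect of a *known* single-node intervention is identifiable. For sufficiency we combine their factorization with the lifting argument of [KS21]. For necessity we use parity models in the style of [TP02, SP06], and show that their ambiguity passes to the mixing weights.

When the network is binary and edgeless and the excluded values are known, the problem is an instance of *population recovery* [DRWY12, WY12] through a Z-channel (see [FO21]). For independent bit flips with correlation $\mu$, Lovett and Zhang [LZ15] achieved complexity $m^{O(\log\log m)}$ in the support size. De, Saks and Tang [DST16] achieved a polynomial of degree $\tilde O(\mu^{-4})$. We borrow prefix extension from [DRWY12], and from [LZ15] the idea of suppressing distant strings before taking low-order moments. In our problem the noise at a node depends on its ancestors and on hidden variables, and the components are linearly dependent until the excluded values are found. We handle these issues by inverse probability weighting [HT52].

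## 2 Preliminaries

**Notation:** The observed variables are $V_1,\dots,V_n$. Variable $V_i$ takes values in a set $C_i$ with $2\le|C_i|\le k$. We write $[n]=\{1,\dots,n\}$ and $x_{<i}=(x_1,\dots,x_{i-1})$. Constants in $O_c(\cdot)$ depend only on $c$.

**Causal Models:** A *diagram* $\mathcal G$ is a directed acyclic graph on $[n]$ together with a set of bidirected edges. Nodes are numbered in a topological order. A *model* on $\mathcal G$ sets $V_i=f_i(V_{pa(i)},U)$, where $U$ is a family of independent hidden variables. Two nodes may read the same hidden variable only if a bidirected edge joins them. The law of $V$ is denoted by $\mathbb P$.

A *district* is a connected component of the bidirected edges, and $c$ is the size of the largest district. The *district graph* has an arc $D\to D'$ whenever a directed edge leads from $D$ to $D'$. A directed edge inside a district gives a *loop*. Causal Bayesian networks are the case $c=1$, and their district graphs are acyclic.

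**Interventions:** A *target* is a string $t\in\prod_i(C_i\cup\{*\})$. It fixes $V_i=t_i$ when $t_i\ne*$ and leaves the other equations unchanged. For $S\subseteq[n]$ let
$$Q_S(x)=\Pr[f_i(x_{pa(i)},U)=x_i\text{ for all }i\in S].$$
Different districts read independent hidden variables. Hence, with $A=\{i:t_i=*\}$, the interventional law is
$$\mathbb P_t(x)=\mathbf 1\{x_i=t_i\text{ for all }i\notin A\}\prod_DQ_{A\cap D}(x).\tag{1}$$
For a prefix $s$ of length $j$, we write $\mathbb P_s$ for the law of $V_1,\dots,V_j$ under any target that extends $s$.

## 3 Problem Formulation and Main Theorem

**Definition 3.1 (Mixture of Interventions).** A mixture is a probability distribution $\pi$ on targets. It generates $\mathbb P_{mix}=\sum_t\pi(t)\mathbb P_t$. Its *components* are the targets of positive weight. For a prefix $s$, $\pi(s)$ is the total weight of the targets that extend $s$.

We use the two assumptions of [KS21], and attach a parameter to the second.

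**Assumption 3.1 (Exclusion).** Every node $i$ has a value $\bar v_i\in C_i$ such that $t_i\neq\bar v_i$ for all components $t$. These values are unknown.

**Assumption 3.2 (Positivity).** For some $\gamma>0$, we have $\mathbb P(x_i\mid x_{<i})\ge\gamma$ for all $i$ and $x$.

Every strictly positive $\mathbb P$ has such a $\gamma$. Without confounders, one can take the smallest entry of the conditional probability tables. Note that $|C_i|\le1/\gamma$.

Call $\mathcal G$ *identifiable* if the pair $(\mathbb P,\mathbb P_{mix})$ determines $\pi$, among all positive models on $\mathcal G$ and all mixtures satisfying exclusion. Once there are confounders, this can fail.

**Example 3.1.** Let $X\to Y$ and $X\leftrightarrow Y$. Let $U$ be a fair bit, and let $N$ be an independent bit with $\Pr[N=1]=1/4$. One model sets $X=U$ and $Y=U\oplus X\oplus N$. Another sets $X=U$ and $Y=N$. They have the same positive $\mathbb P$. The single intervention $do(X=1)$ in the first model generates the same law as $\frac23do(X=1)+\frac13do(X=1,Y=1)$ in the second.

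Whenever the district graph is acyclic, we number the nodes district by district, following a topological order of that graph.

**Theorem 1.**

1. *A diagram is identifiable if and only if its district graph has no loop. In that case a mixture with $m$ components can be computed from exact marginals of $\mathbb P$ and $\mathbb P_{mix}$ in $\mathrm{poly}(n,m,k^c)$ operations.*

2. *Suppose that the district graph is acyclic and Assumptions 3.1 and 3.2 hold. Let $\pi$ have at most $m$ components, where $m\ge2$, each of weight at least $\varepsilon$. Put $L=\lfloor\log_2m\rfloor$ and let $0<\delta<1/2$. There is an algorithm that, given $\mathcal G,\mathbb P,\gamma,m,\varepsilon,\delta$ and*
$$N=\gamma^{-(L+1)}\;m^{O_c\left(\sqrt{\log(1/\gamma)}\right)}\;\frac{\log(nk/\delta)}{\varepsilon^2}$$
*samples from $\mathbb P_{mix}$, returns with probability at least $1-\delta$ exactly the components of $\pi$, and their weights with total error at most $\varepsilon$. It uses $n\,m^{O_c(\log(1/\gamma))}\varepsilon^{-2}\log(n/\delta)$ operations, where evaluating $\mathbb P(x_i\mid x_{<i})$ counts as one operation.*

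For $c=1$, Part 1 gives the uniqueness and polynomial-time recovery of [KS21]. Part 2 applies to every network and mixture covered by their theorem. Remark 4.2 shows how observational samples can replace knowledge of $\mathbb P$.

**Theorem 2.** *Consider any procedure that knows the model and, with probability at least $2/3$, produces the output described in Part 2 of Theorem 1.*

1. *Let $\gamma\le1/2$, $m\ge2$, $\varepsilon\le1/(4m)$ and $n\ge\max\{4,L+1\}$. Even on an edgeless binary network, the number of samples needed is*
$$\Omega\Big(\gamma^{-(L+1)}+\frac{\gamma^{-L}}{\varepsilon^2}+\frac{\log n}{\gamma\varepsilon^2}\Big).$$

2. *For infinitely many $m$ there is a binary model on an identifiable diagram, with $\gamma=1/4$ and $n=O(m^{3/2})$, on which $\exp(\Omega(\sqrt m))$ samples are needed for $\varepsilon=1/(2m)$.*

**Remark 3.1.** With the other parameters fixed, the sample complexity in Part 2 of Theorem 1 is therefore $\gamma^{-(L+1)+o(1)}$ as $\gamma\to0$. As a polynomial in $m$, with $\varepsilon=1/(4m)$, it has degree $(1+o(1))\log_2(1/\gamma)$. Neither leading term depends on $c$.

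## 4 Proof of Main Theorem

Section 4.1 proves Part 1, and Sections 4.2–4.4 prove Part 2. The lemmas are proved in Appendix A.

### 4.1 The Graphical Criterion

Suppose that there is no loop. We first show that $\mathbb P$ determines every $\mathbb P_t$, following [TP02]. Since $\mathbb P(x_{\le i})=\prod_DQ_{D\cap[i]}(x)$, telescoping gives
$$Q_D(x)=\prod_{i\in D}\mathbb P(x_i\mid x_{<i}).$$
No node of $D$ has a parent in $D$. So, with the coordinates outside $D$ fixed, $Q_D$ is a distribution in $x_D$, and its marginal on $S\subseteq D$ is $Q_S$. By (1), $\mathbb P$ determines $\mathbb P_t$.

Next we check that the lifting argument of [KS21] survives confounding. Let $\mathcal T_j$ be the set of length-$j$ prefixes of components. Assume that $\mathcal T_{j-1}$ and its weights are known. For each $i<j$, choose a value $\bar v_i$ that no member of $\mathcal T_{j-1}$ uses. Let $x^s$ be the string $s$ with each $*$ replaced by the corresponding $\bar v_i$.

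If $s,u\in\mathcal T_{j-1}$ and $\mathbb P_u(x^s)>0$, then $u_i=s_i$ whenever $u_i\ne*$. Thus either $u=s$ or $u$ has more stars than $s$. Process the prefixes in decreasing order of their number of stars. On reaching $s$, subtract from $\mathbb P_{mix}(x^s,v)$ the contributions of all extensions of earlier prefixes. What remains is
$$R(v)=\pi(s,*)\,\mathbb P_{(s,*)}(x^s,v)+\pi(s,v)\,\mathbb P_s(x^s),\qquad v\in C_j .$$
Both probabilities on the right are at least $\mathbb P(x^s,v)>0$. By exclusion some $\pi(s,v)$ is zero, so
$$\pi(s,*)=\min_v\frac{R(v)}{\mathbb P_{(s,*)}(x^s,v)}.$$
This determines every $\pi(s,v)$ and completes the induction. We have $|\mathcal T_j|\le m$, and each $Q_S$ is a sum of at most $k^c$ terms, which gives the running time.

The converse is the following lemma.

**Lemma 4.1.** *A diagram whose district graph has a loop is not identifiable.*

### 4.2 Finding Excluded Values

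From now on the district graph is acyclic. The *past* of a district $D$ is the vector of values of the nodes before it. Write $q(\cdot)=\mathbb P(\cdot\mid\text{past})$ for the observational conditional law of $V_D$. Successive conditioning gives $q(V_S=x_S)\ge\gamma^{|S|}$ for $S\subseteq D$.

Under any target $t$, the hidden variables of $D$ are independent of the past. So, given the past, $V_D$ is obtained by drawing from $q$ and then overwriting the coordinates that $t$ fixes. For $i\in D$ and $v\in C_i$, define
$$\sigma_i(v)=\mathbb E_{mix}\Big[\frac{\mathbf 1\{V_i=v\}}{q(V_i=v)}\Big].$$
Under $\mathbb P_t$, the ratio has mean $1$ if $t_i=*$, mean at least $1$ if $t_i=v$, and mean $0$ otherwise. Therefore
$$\sigma_i(v)\ge\pi(t_i=*)+\pi(t_i=v),\quad\text{with equality if }\pi(t_i=v)=0.\tag{2}$$
In particular, every used value scores at least $\varepsilon$ more than every excluded value.

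The ratio lies in $[0,1/\gamma]$. By Hoeffding's inequality, a separate batch of $O(\gamma^{-2}\varepsilon^{-2}\log(nk/\delta))$ samples estimates all scores within $\varepsilon/3$ with probability $1-\delta/2$. On this event the empirical minimizer $\bar v_i$ is excluded for every $i$. We condition on such a batch and put $\Sigma_i=(C_i\setminus\{\bar v_i\})\cup\{*\}$.

**Remark 4.1.** Let $\pi'$ be any mixture generating $\mathbb P_{mix}$, with or without exclusion. By (2), $\pi(t_i=*)\ge\pi'(t_i=*)+\pi'(t_i=\bar v_i)$. So $\pi'$ intervenes on each node at least as often as $\pi$ does. Equality at every node forces exclusion, and hence $\pi'=\pi$. Thus $\pi$ is the unique explanation of $\mathbb P_{mix}$ with the smallest expected number of intervened nodes.

### 4.3 A Well-Conditioned Linear System

A *literal* on node $i$ is a function $\mathbf 1\{t_i=a\}$ or $\mathbf 1\{t_i\ne a\}$ with $a\in\Sigma_i$. Put $\kappa=(2c+2)^c$.

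**Lemma 4.2.** *Let $S\subseteq D$, and let $\psi$ be a product of one literal for each node of $S$. There is an explicit function $\hat\psi$ of $V_D$ and the past such that, for every $t\in\prod_i\Sigma_i$,*
$$\mathbb E_t[\hat\psi\mid\text{past}]=\psi(t),\qquad\mathbb E_t[|\hat\psi|\mid\text{past}]\le\kappa,\qquad|\hat\psi|\le\kappa\gamma^{-|S|}.$$

The conditional mean does not depend on the past. We can therefore multiply estimators from different districts without creating bias, however the districts are connected. Each literal costs a factor $O_c(1/\gamma)$ in variance, so we want to use few literals. The next lemma makes this possible.

For a real function $g$ on the subsets of a finite set, let $M_g(S)=\sum_{x\supseteq S}g(x)$.

**Lemma 4.3.** *Let $b\ge6$. If $g$ is supported on at most $m$ sets, each of size at most $2^{b^2}L$, then*
$$\|g\|_1\le m^{8b}\max_{|S|\le L}|M_g(S)|.$$

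For sets of size $r\ge2L$, the loss is $m^{O(\sqrt{\log(r/L)})}$. The corresponding estimate in [LZ15] loses $m^{O(\log r)}$.

Two targets may differ on many more nodes than Lemma 4.3 allows, so we suppress distant targets. Set
$$\mu=\frac{\gamma^c}{2\kappa},\qquad b=6+\sqrt{\log_2(c/\mu^2)},\qquad r=\Big\lceil\frac{100\,bL}{\mu^2}\Big\rceil.$$
Then $b=O_c(\sqrt{\log(1/\gamma)})$. Since $\ln m\le2L\ln2$ and $b^2\ge6b+\log_2(c/\mu^2)$, we have
$$e^{-\mu^2r/8}\le m^{-9b},\qquad c(r+1)\le2^{b^2}L.\tag{3}$$

Fix a node $j$ and suppose that $\mathcal T_{j-1}$ is known. Call a district *complete* if it precedes the district of $j$. For $s,u\in\mathcal T_{j-1}$, let $\Delta_s(u)=\{i<j:u_i\ne s_i\}$.

- If $\Delta_s(u)$ meets more than $r$ complete districts, call $u$ *far* from $s$, and let $B_{s,u}$ consist of the first $r$ of them.
- Otherwise call $u$ *near* $s$. In this case $|\Delta_s(u)|\le c(r+1)$.

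For signs $y_D\in\{\pm1\}$ indexed by the complete districts, define
$$\chi_s(y)=\mathbf 1\Big\{\sum_{D\in B_{s,u}}y_D<\frac{\mu r}2\ \text{ for every }u\text{ far from }s\Big\}.$$
For $x\subseteq[j-1]$, let $F_s(x)$ be the mean of $\chi_s$ under independent signs with means $\mu\mathbf 1\{x\cap D\ne\emptyset\}$.

We now form a matrix $\Phi$ with one column for each $u\in\mathcal T_{j-1}$. It has a row $(s,S)$ whenever $|S|\le L$ and $S\subseteq\Delta_s(u')$ for some $u'$ near $s$. Its entries are
$$\Phi_{(s,S),u}=F_s(\Delta_s(u))\,\mathbf 1\{S\subseteq\Delta_s(u)\}.$$
By (3), there are at most $m^2(e2^{b^2})^L\le m^{b^2+4}$ rows.

**Lemma 4.4.** *Every real vector $f$ satisfies $\|\Phi f\|_\infty\ge m^{-9b}\|f\|_1$.*

For $a\in\Sigma_j$, let $f_a(u)=\pi(u,a)$. These are the weights needed to pass from $\mathcal T_{j-1}$ to $\mathcal T_j$.

**Lemma 4.5.** *For each row $(s,S)$ and each $a\in\Sigma_j$, there is a randomized statistic $\phi$ of one sample with*
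$$\mathbb E_{mix}\phi=(\Phi f_a)_{(s,S)},\qquad|\phi|\le(\kappa/\gamma)^{L+1},\qquad\mathbb E_{mix}\phi^2\le(\kappa^2/\gamma)^{L+1}.$$
*It is computed from at most $mr+L+1$ of the estimators in Lemma 4.2.*

### 4.4 Lifting from Samples

Let $\eta=\varepsilon/(12m^{9b+1})$.

> **Algorithm 1**
>
> 1. Choose $\bar v_1,\dots,\bar v_n$ as in Section 4.2. Let $\mathcal T_0$ contain only the empty prefix.
> 2. For $j=1,\dots,n$:
>    - Compute an estimate $\hat\Phi$ of $\Phi$ by simulating independent signs.
>    - For each $a\in\Sigma_j$, average the statistics of Lemma 4.5 over the samples to get a vector $\hat y_a$.
>    - By linear programming, find $\hat f_a\ge0$ with $\|\hat f_a\|_1\le1$ that minimizes $\|\hat\Phi\hat f_a-\hat y_a\|_\infty$.
>    - Set $\mathcal T_j=\{(u,a):\hat f_a(u)>\varepsilon/2\}$. Abort if $|\mathcal T_j|>m$.
> 3. Return $\mathcal T_n$ with the weights from the last round.

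*Correctness.* Suppose that $\mathcal T_{j-1}$ is correct and that all entries of $\hat\Phi$ and $\hat y_a$ are accurate within $\eta$. The vector $f_a$ is feasible and has objective value at most $2\eta$. Hence
$$\|\Phi(\hat f_a-f_a)\|_\infty\le\|(\Phi-\hat\Phi)\hat f_a\|_\infty+\|\hat\Phi\hat f_a-\hat y_a\|_\infty+\|\hat y_a-\Phi f_a\|_\infty\le4\eta.$$
Lemma 4.4 gives $\|\hat f_a-f_a\|_1\le\varepsilon/(3m)$. Each entry of $f_a$ is zero or at least $\varepsilon$, so $\mathcal T_j$ is correct. Only this set is passed to the next round, so numerical errors do not accumulate. The at most $m$ returned weights have total error at most $\varepsilon$.

*Samples.* The quantities estimated during a correct run are determined by $\pi$ and $\bar v$. We may therefore reuse one batch in every round and take a union bound over at most $nk\,m^{b^2+4}$ statistics. By Bernstein's inequality,
$$O\big((\kappa^2/\gamma)^{L+1}\eta^{-2}\log(nk\,m^{b^2+4}/\delta)\big)$$
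samples make them all accurate within $\eta/2$ with probability $1-\delta/4$. The same number of simulations suffices for the matrices $\hat\Phi$. We round all estimates, with a further error of at most $\eta/2$. Since $\kappa^{2(L+1)}=m^{O_c(1)}$, the count has the form stated in the theorem. Since $L\ge1$, it also covers the first batch.

*Time.* The quantities $r$, $\max_i|C_i|^c$ and $\gamma^{-(L+1)}$, and the number of rows, are all $m^{O_c(\log(1/\gamma))}$. Only the first $c(r+1)+1$ elements of each $\Delta_s(u)$ are needed, and these lists are updated as the prefixes grow. The linear programs take time polynomial in their size and in $\log(1/\eta)$. Each round thus costs $m^{O_c(\log(1/\gamma))}\varepsilon^{-2}\log(n/\delta)$ operations. This proves Theorem 1. ∎

**Remark 4.2.** Suppose that $\mathbb P$ is unknown and each district has at most $d$ parents. Each parent configuration has probability at least $\gamma^d$. So $O(\gamma^{-d}\xi^{-2}\log(nk^{c+d}/\delta))$ observational samples estimate every table $q$ entrywise within $\xi$, with probability $1-\delta$. Let $N$ be the sample size in Theorem 1 for $\gamma/2$, and take $\xi=\delta\gamma^c/(4Nnk^c)$. The estimated model then satisfies positivity with $\gamma/2$. Coupling district by district shows that our $N$ mixture samples are within total variation $\delta$ of samples generated by $\pi$ on that model. Algorithm 1, run with the estimated tables, therefore succeeds with probability at least $1-3\delta$.

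## 5 Lower Bounds

We now prove Theorem 2. If no output is correct for both of two mixtures, then their $N$-sample laws must be at total variation distance at least $1/3$.

### 5.1 Edgeless Networks

Take independent bits with $\mathbb P(V_i=0)=\gamma$, and use targets in $\{*,1\}^n$. Let $|t|$ be the number of fixed nodes. On one node, $\mathbb P_*-\mathbb P_1=\gamma(\delta_0-\delta_1)$, where $\delta_v$ is the point mass at $v$. Hence
$$\sum_{t\in\{*,1\}^j}(-1)^{|t|}\mathbb P_t=\gamma^j(\delta_0-\delta_1)^{\otimes j}.\tag{4}$$

*First term.* On $j=L+1$ nodes, compare the uniform mixtures on even and on odd targets. Each has $2^L\le m$ components. By (4), their laws are at total variation distance $\gamma^{L+1}$. So $N\ge\gamma^{-(L+1)}/3$.

*Second term.* On $j=L$ nodes, compare the weights $2^{-L}$ and $2^{-L}(1+3\varepsilon(-1)^{|t|})$. All weights are at least $\varepsilon$, and the two weight vectors are at $\ell_1$ distance $3\varepsilon$. The first mixture generates independent bits that equal $0$ with probability $\gamma/2$. By (4), the $\chi^2$ divergence of the second law from the first is
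$$9\varepsilon^2\Big(\frac{\gamma}{2-\gamma}\Big)^L\le9\varepsilon^2\gamma^L.$$
This bounds the Kullback–Leibler divergence, and Pinsker's inequality gives $N=\Omega(\gamma^{-L}\varepsilon^{-2})$.

*Third term.* For each $i\in[n]$, give weight $\varepsilon$ to $do(V_i=1)$ and the rest to the empty intervention. Each of these laws has divergence at most $\varepsilon^2\gamma/(1-\gamma)\le2\gamma\varepsilon^2$ from $\mathbb P$. Fano's inequality gives $2N\gamma\varepsilon^2\ge\frac23\ln n-\ln2\ge\frac16\ln n$. ∎

### 5.2 An Identifiable Model That Is Hard to Learn

We use the hidden variable to detect an intervention on one block of nodes. The next block then shifts in a way that masks twice as much intervention weight.

Take $\ell\ge2$ blocks $X^1,\dots,X^\ell$ of $\ell$ bits each. For $y\in\{0,1\}^\ell$ with $|y|$ ones, let $g(y)=2|y|/\ell-1$. Define
$$\tau(y,z)=\begin{cases}1-\dfrac{2\ell}{|y|}\,g(z)&\text{if }|g(y)|,|g(z)|\le\frac1{12},\\[4pt]1&\text{otherwise.}\end{cases}$$
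Then $\frac12\le\tau\le\frac32$. Complementing $z$ shows that $2^{-\ell}\tau(y,\cdot)$ is a distribution.

All block nodes share a hidden variable that contains one independent seed per block. The seeds generate *default values* $N^1,\dots,N^\ell$. The vector $N^1$ is uniform. The vector $N^{p+1}$ is uniform if $X^p=N^p$, and otherwise has law $2^{-\ell}\tau(X^p,\cdot)$. A node takes its default value unless it is fixed. It can compute this value from the seeds and the earlier blocks.

The observational law is uniform. Under $do(X^p_i=1)$, the overwritten bit was $1$ or $0$ with equal probability. The density relative to the uniform law is therefore
$$x^p_i\big(1+\tau(x^p,x^{p+1})\big),$$
where $\tau$ is read as $1$ for $p=\ell$. Let $\rho_p$ be the average of these densities over $i$.

Consider the event that $|g(x^p)|\le\frac1{12}$ for all $p$. By Hoeffding's inequality, it fails with probability at most $2\ell e^{-\ell/288}$ under the uniform law. On this event, $\rho_p-1=g(x^p)-2g(x^{p+1})$ for $p<\ell$, and $\rho_\ell-1=g(x^\ell)$. So
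$$\sum_{p=1}^\ell2^{p-\ell}(\rho_p-1)=2^{1-\ell}g(x^1).\tag{5}$$
Off the event, the left side is at most $3$ in absolute value.

Let $\pi$ give weight $1/2$ to the empty intervention and $1/(2\ell^2)$ to each $do(X^p_i=1)$. Form $\pi'$ by moving, for each $p$, weight $2^{p-\ell}/8$ from the empty intervention to the targets of block $p$, in equal shares. Both mixtures exclude the value $0$. Both have $m=\ell^2+1$ components of weight at least $\varepsilon=1/(2m)$. Moreover $\|\pi-\pi'\|_1\ge1/4>2\varepsilon$. By (5), their laws are at distance $e^{-\Omega(\ell)}$.

It remains to remove the loop. Give each block node $\ell$ observed children, each a copy flipped independently with probability $1/4$. This applies the same channel to both mixtures, so their distance does not increase. Now let later blocks read the majority of these copies in place of the node itself. Under any of our targets, this changes the law by at most $\ell^2e^{-\ell/8}$, which bounds the probability of a wrong or tied majority.

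In the new diagram the block nodes form one district with no internal directed edge, and every copy is its own district. The diagram is identifiable by Theorem 1. Order the nodes so that each block is followed by its copies. Given the earlier nodes, a block has density in $[\frac12,\frac32]$, so Assumption 3.2 holds with $\gamma=1/4$. Finally $n=\ell^2+\ell^3$, and $e^{\Omega(\ell)}$ samples are needed. ∎

## 6 Conclusion

The district graph governs what can be learned about a mixture of interventions. A loop destroys identifiability. Without loops the mixture is identifiable, although recovering it may take $\exp(\Omega(\sqrt m))$ samples. For acyclic district graphs with bounded districts and constant $\gamma$, recovery takes polynomial time and a number of samples logarithmic in $n$.

**Limitations and Future Directions:** Algorithm 1 needs a lower bound on the weights of all components. Exact recovery must depend on this bound, but we do not treat approximate recovery in the presence of arbitrarily light components. Our upper and lower bounds agree in their leading exponents, not up to constant factors. We also leave open whether polynomially many samples suffice when the districts are bounded but form cycles, or are acyclic but unbounded.

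## A Proofs from Section 4

### A.1 Proof of Lemma 4.1

A loop gives a simple bidirected path $Z_0\leftrightarrow\dots\leftrightarrow Z_l$ together with an edge $Z_0\to Z_l$. Make all other nodes independent and uniform, and never intervene on them. It suffices to use bits. On a larger domain, encode $1$ by a fixed value and $0$ by a uniformly random other value.

Put independent fair bits $U_1,\dots,U_l$ on the edges of the path, in order. Let $W_j$ be the parity of the bits at $Z_j$. Then $(W_0,\dots,W_l)$ is uniform on the vectors of even parity. Define $(W'_1,\dots,W'_l)$ in the same way with $U_1$ replaced by $0$. It is also uniform on the vectors of even parity. Let $N$ be an independent bit with $\mathbb E(-1)^N=\theta\in[0,1)$. Consider two models.

- The first sets $Z_j=W_j$ for $j<l$, and $Z_l=W_l\oplus Z_0\oplus N$.
- The second sets $Z_0=U_1$, $Z_j=W'_j$ for $0<j<l$, and $Z_l=W'_l\oplus N$.

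In both, $Z_0,\dots,Z_{l-1}$ are independent fair bits and $Z_l=Z_1\oplus\dots\oplus Z_{l-1}\oplus N$. So they have the same positive observational law.

Write $\mathbb P_t$ and $\mathbb P'_t$ for their interventional laws, where $t\in\{*,1\}^{l+1}$. Let $\pi$ be uniform on these targets. As in Section 4.1, the matrix $\mathbb P'_t(x^s)$ is triangular with positive diagonal. The $\mathbb P'_t$ therefore form a basis of the functions on $\{0,1\}^{l+1}$, and there are unique real weights $\pi'$ with
$$\sum_t\pi'(t)\mathbb P'_t=\sum_t\pi(t)\mathbb P_t.$$
These weights sum to one and are continuous in $\theta$. At $\theta=0$, both $\mathbb P_t$ and $\mathbb P'_t$ are uniform on the unfixed bits, so $\pi'=\pi$. For small $\theta>0$, then, $\pi'$ is a mixture. It satisfies exclusion.

To see that $\pi'\ne\pi$, consider the mean of $(-1)^{Z_1+\dots+Z_l}$ in the two models.

- If all of $Z_1,\dots,Z_l$ are fixed, the means agree.
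- If some but not all of them are fixed, both means are $0$. Indeed, a nonempty proper subset of the coordinates of a uniform even vector has unbiased parity.
- Under the empty intervention, both means are $\theta$.
- Under $do(Z_0=1)$, the means are $0$ and $\theta$.

Hence $\sum_t\pi(t)\mathbb P_t\ne\sum_t\pi(t)\mathbb P'_t$, and so $\pi'\ne\pi$. ∎

### A.2 Proof of Lemma 4.2

Let $a\in\prod_{i\in S}\Sigma_i$ have its stars on $A\subseteq S$. Define
$$\omega_a=\frac{\mathbf 1\{V_A=\bar v_A,\ V_{S\setminus A}=a_{S\setminus A}\}}{q(V_A=\bar v_A)}\in[0,\gamma^{-|S|}].$$
For $T\subseteq S\setminus A$, let $a^T$ be $a$ with its entries on $T$ replaced by stars. Since $t$ avoids the values $\bar v_i$, the conditional mean of $\omega_a$ is zero unless $t_S=a^T$ for some $T$. In that case it equals
$$\beta_{a,T}=q(V_T=a_T\mid V_A=\bar v_A)\in[0,1],$$
and $\beta_{a,\emptyset}=1$. The coefficients $\beta_{a,T}$ depend only on the past. Define recursively
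$$\zeta_a=\omega_a-\sum_{T\ne\emptyset}\beta_{a,T}\,\zeta_{a^T}.$$
Induction on $|S\setminus A|$ gives $\mathbb E_t[\zeta_a\mid\text{past}]=\mathbf 1\{t_S=a\}$.

Unrolling the recursion gives one term for each strictly increasing chain of subsets of $S\setminus A$ that starts at $\emptyset$. A chain is determined by the step, if any, at which each element enters. So there are at most $(c+1)^c$ terms. Each is some $\omega_{a'}$ times a coefficient in $[-1,1]$.

Finally, write each $\mathbf 1\{t_i\ne a_i\}$ as $1-\mathbf 1\{t_i=a_i\}$. This expresses $\psi$ as a signed sum of at most $2^c$ equality indicators on subsets of $S$. Replace each by its $\zeta$ to obtain $\hat\psi$. It has at most $\kappa$ terms. Each term has absolute value at most $\gamma^{-|S|}$ and conditional absolute mean at most $1$. ∎

### A.3 Proof of Lemma 4.3

All norms here are $\ell_1$ norms. Assume $g\ne0$ and put $M=\max_{|S|\le L}|M_g(S)|$.

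For a nonempty family $H$ of sets, let $\mathrm{edg}(H)$ count the pairs in $H$ that differ in exactly one element. The family *shatters* $J$ if every subset of $J$ equals $y\cap J$ for some $y\in H$. Let $\mathrm{VC}(H)$ be the largest size of a shattered set. We use the edge-isoperimetric inequality [Har76] and the density bound of [HLW94]:
$$\mathrm{edg}(H)\le\tfrac12|H|\log_2|H|,\qquad\mathrm{edg}(H)\le\mathrm{VC}(H)\,|H|.\tag{6}$$

Let $h$ be a function on the subsets of $R$. *Deleting* $i\in R$ produces $h^{(i)}(y)=h(y)+h(y\cup\{i\})$ on the subsets of $R\setminus\{i\}$. Merging two values reduces the norm by at most twice the smaller absolute value. With $H_\lambda=\{y:|h(y)|>\lambda\}$, we therefore have
$$\sum_{i\in R}\big(\|h\|-\|h^{(i)}\|\big)\le2\int_0^\infty\mathrm{edg}(H_\lambda)\,d\lambda,\qquad\int_0^\infty|H_\lambda|\,d\lambda=\|h\|.\tag{7}$$

**Step 1: small marginals.** Let $g_I(y)=\sum_{x\cap I=y}g(x)$. We claim that
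$$\|g_I\|\le m^6M\quad\text{whenever }|I|\le2L.\tag{8}$$
If $|I|\le L$, inclusion–exclusion gives $\|g_I\|\le3^LM\le m^2M$.

If $|I|=j>L$, then by (6) and (7) some deletion keeps at least a fraction $1-(\log_2m)/j$ of the norm. For $j\ge L+2$, this fraction is at least $(j-L-1)/j$. Reducing $I$ to size $L+1$ therefore keeps at least $\binom{|I|}{L+1}^{-1}\ge m^{-2}$ of the norm. Since $2^{L+1}\ge m+1$, one more deletion keeps at least $\log_2(1+1/m)/(L+1)\ge m^{-2}$ of what remains. This proves (8).

**Step 2: shrinking the sets.** We maintain disjoint sets $I$ and $R$, a subset $z\subseteq I$, and the function
$$h(y)=\sum\{g(x):x\cap I=z,\ x\cap R=y\},\qquad y\subseteq R.$$
Initially $I=\emptyset$ and $R$ is the ground set, so $h=g$. We keep two invariants: $h\ne0$, and at most $m2^{-|I|}$ sets $x\in\operatorname{supp}g$ satisfy $x\cap I=z$. Together they imply $|I|\le L$. Define
$$W(R)=\sum_{x\in\operatorname{supp}g}\binom{|x\cap R|}{L},\qquad d=\lceil L/b\rceil,\qquad K=2mb,\qquad\alpha=3/b\le\tfrac12.$$
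Initially $W\le m(e2^{b^2})^L\le m^{b^2+3}$. While $W(R)>0$, let $H=\{y:|h(y)|>\|h\|/K\}$ and make one of two moves.

*Restriction, if $\mathrm{VC}(H)\ge d$.* Choose a shattered set $J\subseteq R$ of size $d$. Among the support sets with $x\cap I=z$, let $z'\subseteq J$ be the least frequent value of $x\cap J$. Replace $(I,z,R)$ by $(I\cup J,\,z\cup z',\,R\setminus J)$. The counting invariant is preserved. Some member of $H$ meets $J$ in $z'$, and its value survives, so the norm falls by a factor of at most $K$.

*Deletion, if $\mathrm{VC}(H)<d$.* Split the first integral in (7) at $\|h\|/K$. Use the first bound of (6) below this point and the second above it. The relative losses $\nu_i=1-\|h^{(i)}\|/\|h\|$ then satisfy
$$\sum_{i\in R}\nu_i\le\frac{m\log_2m}{K}+2(d-1)\le\frac{3L}b=\alpha L.$$
The relative decreases $w_i=1-W(R\setminus\{i\})/W(R)$ lie in $[0,1]$. They sum to $L$, because each $L$-subset is counted once for each of its elements. So some $i$ has $\nu_i\le\alpha w_i$, and we delete it from $R$. The fraction of the norm kept is at least
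$$1-\alpha w_i\ge\max\{(1-w_i)^\alpha,\ \tfrac12\}.$$

Each move shrinks $R$, so the process ends. There are at most $L/d\le\min\{b,L\}$ restrictions. Together they cost a factor of at most $(2m)^bb^L\le m^{3b}$.

The integer $W$ never increases. By telescoping, the deletions that leave $W>0$ cost a total factor of at most $(m^{b^2+3})^\alpha\le m^{3b+2}$. A deletion that reaches $W=0$ costs at most $2$. At the end, therefore,
$$\|h\|\ge m^{-6b-3}\|g\|.$$

**Step 3: inversion.** Now $W(R)=0$, so $h$ is supported on at most $m$ sets of size less than $L$. Thus $M_h(S)\ne0$ for at most $m2^L$ sets $S$, all of size less than $L$. For each of them, $M_h(S)=g_{I\cup S}(z\cup S)$ and $|I\cup S|\le2L$. Inclusion–exclusion and (8) give
$$\|h\|\le\sum_S2^{|S|}|M_h(S)|\le m\,4^L\,m^6M\le m^9M.$$
Hence $\|g\|\le m^{6b+12}M\le m^{8b}M$. ∎

### A.4 Proof of Lemma 4.4

By Hoeffding's inequality, a sum of $r$ independent signs deviates from its mean by $\mu r/2$ in a given direction with probability at most $e^{-\mu^2r/8}$. So (3) gives
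$$F_s(\emptyset)\ge1-m^{1-9b}\ge\tfrac12,\qquad F_s(\Delta_s(u))\le m^{-9b}\ \text{ for }u\text{ far from }s.$$

Normalize $\|f\|_1=1$, and choose $s$ with $|f(s)|\ge1/m$. Define
$$g(x)=F_s(x)\sum\{f(u):u\text{ near }s,\ \Delta_s(u)=x\}.$$
Only $u=s$ has $\Delta_s(u)=\emptyset$, so $\|g\|_1\ge1/(2m)$. By (3), Lemma 4.3 applies. It gives a set $S$ with $|S|\le L$ and $|M_g(S)|\ge\frac12m^{-8b-1}$.

Since $M_g(S)\ne0$, the pair $(s,S)$ is a row of $\Phi$. The entry $(\Phi f)_{(s,S)}$ differs from $M_g(S)$ only by the contribution of the far prefixes, which is at most $m^{-9b}$ in absolute value. Therefore
$$\|\Phi f\|_\infty\ge\tfrac12m^{-8b-1}-m^{-9b}\ge m^{-9b}.\qquad∎$$

### A.5 Proof of Lemma 4.5

Call a district *touched* if it meets $S\cup\{j\}$. For a touched district $D$, let $\psi_D$ be the product of the literals $\mathbf 1\{t_i\ne s_i\}$ over $i\in S\cap D$, times $\mathbf 1\{t_j=a\}$ if $j\in D$.

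For an untouched complete district $D$, let $Z_D$ be one minus the estimator of $\mathbf 1\{t_D=s_D\}$ from Lemma 4.2. Then $|\mu Z_D|\le1$ and $\mathbb E_t[Z_D\mid\text{past}]=\mathbf 1\{t_D\ne s_D\}$.

Given the sample, draw independent signs $Y_D$ for the complete districts. Use mean $\mu$ if $D$ is touched and mean $\mu Z_D$ otherwise. Set
$$\phi=\chi_s(Y)\prod_{D\text{ touched}}\hat\psi_D.$$
Only the at most $mr$ signs that $\chi_s$ reads have to be drawn.

Expand $\chi_s$ as a multilinear polynomial and average over $Y$. Each resulting monomial contains at most one statistic per district, either $Z_D$ or $\hat\psi_D$. Under a component $t$, take conditional expectations from the last district to the first. Each statistic is replaced by its conditional mean, which depends only on $t$.

Put $u=t_{<j}$. The touched districts contribute $\mathbf 1\{S\subseteq\Delta_s(u)\}\mathbf 1\{t_j=a\}$. When this factor is nonzero, every touched complete district meets $\Delta_s(u)$. The polynomial is then evaluated at $\mu\mathbf 1\{\Delta_s(u)\cap D\ne\emptyset\}$ in every coordinate $D$, and its value is $F_s(\Delta_s(u))$. Thus
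$$\mathbb E_t\phi=\Phi_{(s,S),u}\,\mathbf 1\{t_j=a\},$$
and averaging over $\pi$ gives the stated mean.

There are at most $L+1$ touched districts and at most $L+1$ literals in total. Lemma 4.2 gives $|\phi|\le(\kappa/\gamma)^{L+1}$. The same successive conditioning gives $\mathbb E_t|\phi|\le\kappa^{L+1}$. The product of these two bounds is the claimed bound on the second moment. ∎
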